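\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator\Supp{supp}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Entrywise preservers of copositivity on the real line: an exponential threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $A$ be a copositive matrix of any order, and let $\kappa = 3/(2\sqrt2) \approx 1.0607$. Then the matrix with elements $e^{\kappa A_{ij}} - e^{-A_{ij}}$ is copositive. No positive constant below 1 has this property, and we leave open whether 1 itself has it. Exponential growth is necessary for a result of this kind: a function $f:\mathbb R \to \mathbb R$ which preserves copositivity entrywise in all orders either satisfies $f(a) \geq ca$ for some $c \geq 0$ and all $a$, or grows at least exponentially at $+\infty$. We also determine which functions on the negative half-line extend to such a preserver. The main tool is an entropy inequality for mixtures of product distributions.
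\end{abstract}

\section{Introduction}

A real symmetric $n \times n$ matrix $A$ is \emph{copositive} if the form $x^TAx$ takes no negative value on $\mathbb R_+^n$. We write ${\cal C}^n$ for the closed convex cone of these matrices. Many hard problems are linear programs over this cone~\cite{Duer}, and deciding membership in it is co-NP-complete~\cite{MK}. It is therefore of interest to find operations which preserve copositivity regardless of the order $n$.

For positive semidefinite matrices the basic nonlinear operations of this kind are entrywise. Given $f: \mathbb R \to \mathbb R$, let $f[A]$ be the matrix with elements $f(A_{ij})$. By the theorem of Schoenberg and Rudin~\cite{Schoenberg,Rudin}, the map $A \mapsto f[A]$ preserves positive semidefiniteness in all orders if and only if $f$ is an everywhere convergent power series with nonnegative coefficients. The large literature on this theorem is surveyed in~\cite{BGKP}. For the copositive cone attention has centred on linear preservers~\cite{FJZ,CY}. In particular, Shitov~\cite{Shitov} proved that the linear maps of ${\cal C}^n$ onto itself are generated by permutations and positive diagonal scalings.

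The simplest extreme rays of ${\cal C}^n$ suggest that the odd part of the Schoenberg--Rudin theorem might carry over. Hildebrand~\cite{Hildebrand17} showed that an extremal copositive matrix whose minimal zeros all have supports of cardinality two has the form $D\Sigma D$. Here $D$ is a positive diagonal matrix and $\Sigma$ is one of the copositive $\{-1,0,1\}$ matrices of Hoffman and Pereira~\cite{HP}, for which Baek and Vargas~\cite{BV} recently found sum-of-squares certificates. For odd $m$ the $m$-th entrywise power of $D\Sigma D$ is $D^m\Sigma D^m$. Hence every odd entire function with nonnegative coefficients maps these matrices to copositive ones. This breaks down for supports of cardinality three. The $5 \times 5$ circulant with first row $(2,-\sqrt3,1,1,-\sqrt3)$ belongs to the extremal family of~\cite{Hildebrand12}, with all five angles equal to $\pi/6$, and the rows of its entrywise cube have the sum $10 - 6\sqrt3 < 0$.

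In this note we ask what remains true for arbitrary copositive matrices. Call $f: \mathbb R \to \mathbb R$ a \emph{preserver} if $f[A] \in {\cal C}^n$ for all $n$ and all $A \in {\cal C}^n$. No regularity of $f$ is assumed, and no bound is imposed on the elements of $A$. Preservers form a convex cone which is closed under pointwise limits, and every function lying above a preserver is again one. In particular, $f$ is a preserver if $f(a) \geq ca$ for some $c \geq 0$ and all $a \in \mathbb R$. We call these preservers \emph{trivial}, since they only add a nonnegative matrix to $cA$.

We prove that nontrivial preservers exist. Throughout we put
\[ \kappa = \frac{3}{2\sqrt2} = 1.0606\ldots \]
For every $n$, every $A \in {\cal C}^n$ and every $x \in \mathbb R_+^n$ we show that
\begin{equation} \label{main_ineq}
\sum_{i,j} x_ix_je^{-A_{ij}} \leq \sum_{i,j} x_ix_je^{\kappa A_{ij}}.
\end{equation}
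We also show that every nontrivial preserver grows at least exponentially at $+\infty$. Since $A$ may be rescaled in \eqref{main_ineq}, the threshold is exact: nontrivial preservers occur at every positive exponential rate, and none grows more slowly. As a consequence of \eqref{main_ineq} we characterize the restrictions of preservers to the negative half-line. The best constant in \eqref{main_ineq} lies in $[1,\kappa]$, and we do not determine it.

Inequality \eqref{main_ineq} comes from a statement about two arbitrary random variables $X,Y$ with finitely many values. There is a variable $W$, given which $X$ and $Y$ are independent, such that
\begin{equation} \label{info_ineq}
2I(X;X^\circ) + I(Y;Y^\circ) \leq 3I(X;Y).
\end{equation}
Here $I$ is the mutual information, and $X^\circ,Y^\circ$ are conditionally independent copies of $X,Y$ given $W$. The same class of variables $W$ appears in the common information of Wyner~\cite{Wyner}, where one minimizes $I(X,Y;W)$ instead. Conditionally independent copies are the device behind the copy lemma of Zhang and Yeung~\cite{ZY}. Iterating them is familiar from Szegedy's entropy approach to Sidorenko's conjecture~\cite{Szegedy} and is related to dependent random choice~\cite{FS}. The lower bound on the growth uses random matrices in the spirit of Erd\H{o}s's bound on Ramsey numbers~\cite{Erdos}. To our knowledge \eqref{main_ineq} and \eqref{info_ineq} are new.

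\section{Main results}

We first construct preservers and then bound their growth from below. The theorems are collected at the end.

All random variables take finitely many values, and logarithms are natural. We write $H$ for the entropy and $I(U;V) = H(U) + H(V) - H(U,V)$. We use that entropy and conditional entropy are subadditive, and that entropy is concave~\cite[Chapter 2]{CT}. By concavity, $I(U;V)$ is a convex function of the joint law when both marginals are fixed.

Let $\pi$ be the joint law of a pair $(X,Y)$, written as a matrix. A \emph{splitting} of $(X,Y)$ is a representation
\[ \pi = \sum_w \lambda_w \alpha^w(\beta^w)^T \]
as a finite convex combination, where $\alpha^w,\beta^w$ are probability vectors. The index $w$ is the value of the variable $W$ in the introduction. The splitting has \emph{type} $(k,l)$ if $|\Supp \alpha^w| \leq k$ and $|\Supp \beta^w| \leq l$ for all $w$. It defines pairs $(X,X^\circ)$ and $(Y,Y^\circ)$ with the laws $\sum_w \lambda_w \alpha^w(\alpha^w)^T$ and $\sum_w \lambda_w \beta^w(\beta^w)^T$. Thus $X^\circ$ has the law of $X$, and $Y^\circ$ has the law of $Y$. The \emph{excess} of the splitting is
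\[ 2I(X;X^\circ) + I(Y;Y^\circ) - 3I(X;Y). \]
Note that the excess depends on the order of $X$ and $Y$.

The \emph{double of $X$ over $Y$} is the variable $Z = (X_1,X_2)$, where $X_1,X_2$ are conditionally independent given $Y$ and both pairs $(X_i,Y)$ have the law $\pi$. It satisfies $H(Z) \leq 2H(X)$.

\begin{lemma} \label{lem:double}
Let $Z$ be the double of $X$ over $Y$. If $(Y,Z)$ has a splitting of type $(l,k)$ with excess $\varepsilon$, then $(X,Y)$ has a splitting of type $(2k,l)$ with excess at most $\varepsilon/2$.
\end{lemma}

\begin{proof}
Put $s = I(X_1;X_2)$, so that $H(Z) = 2H(X) - s$. For every random variable $V$ we have $H(Z|V) \leq H(X_1|V) + H(X_2|V)$, and hence
\begin{equation} \label{superadd}
I(X_1;V) + I(X_2;V) \leq I(Z;V) + s.
\end{equation}
For $V = Y$ equality holds by conditional independence:
\begin{equation} \label{copy}
2I(X;Y) = I(Y;Z) + s.
\end{equation}

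Let $\sum_w \lambda_w \beta^w(\gamma^w)^T$ be the given splitting of $(Y,Z)$, and let $Y^\circ$ and $Z^\circ = (X_1^\circ,X_2^\circ)$ be the variables it defines. Then
\[ \varepsilon = 2I(Y;Y^\circ) + I(Z;Z^\circ) - 3I(Y;Z). \]
Each $\gamma^w$ is a law on pairs of values of $X$. Let $\alpha^w$ be the average of its two marginals. Then $|\Supp\alpha^w| \leq 2k$. Moreover, $\sum_w \lambda_w\alpha^w(\beta^w)^T$ is the average of the laws of $(X_1,Y)$ and $(X_2,Y)$, and therefore equals $\pi$. We have obtained a splitting of $(X,Y)$ of type $(2k,l)$.

In the new splitting the law of $(Y,Y^\circ)$ is the same as before. The law of $(X,X^\circ)$ is the average of the four laws of $(X_i,X_j^\circ)$, $i,j \in \{1,2\}$, which all have the same marginals. We use convexity, then \eqref{superadd} with $V = X_j^\circ$, and finally \eqref{superadd} for $Z^\circ$ in place of $Z$ with $V = Z$. This gives
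\[ 4I(X;X^\circ) \leq \sum_{i,j} I(X_i;X_j^\circ) \leq \sum_j I(Z;X_j^\circ) + 2s \leq I(Z;Z^\circ) + 3s. \]
By \eqref{copy} the excess of the new splitting is hence at most
\[ \frac12\bigl(I(Z;Z^\circ) + 3s\bigr) + I(Y;Y^\circ) - \frac32\bigl(I(Y;Z) + s\bigr) = \frac{\varepsilon}{2}. \qedhere \]
\end{proof}

Two applications of the lemma divide the excess by four, while the entropies at most double. This yields \eqref{info_ineq}.

\begin{lemma} \label{lem:split}
Let $k \in \{1,2,4,8,\dots\}$. Every pair $(X,Y)$ has a splitting of type $(k,k)$ with excess at most $(2H(X) + H(Y))/k$. It also has a splitting, of unrestricted type, with excess at most zero.
\end{lemma}

\begin{proof}
We prove the first assertion for all pairs simultaneously, by induction on $k$. For $k = 1$ write $\pi$ as a convex combination of point masses. Then $X^\circ = X$ and $Y^\circ = Y$, and the excess is $2H(X) + H(Y) - 3I(X;Y) \leq 2H(X) + H(Y)$.

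Assume the assertion for $k$. Let $Z$ be the double of $X$ over $Y$, and let $T$ be the double of $Y$ over $Z$. The pair $(Z,T)$ has a splitting of type $(k,k)$ with excess
\[ \varepsilon \leq \frac{2H(Z) + H(T)}{k} \leq \frac{2(2H(X) + H(Y))}{k}. \]
By Lemma \ref{lem:double} the pair $(Y,Z)$ has a splitting of type $(2k,k)$ with excess at most $\varepsilon/2$. By the same lemma $(X,Y)$ has a splitting of type $(2k,2k)$ with excess at most $\varepsilon/4$. This is the assertion for $2k$.

For the second assertion consider the triples $(\alpha\alpha^T,\alpha\beta^T,\beta\beta^T)$, where $\alpha,\beta$ are probability vectors on the ranges of $X,Y$. Their convex hull is compact, and so is its subset on which the middle component equals $\pi$. The excess is a continuous function on this subset and attains its minimum. By the first assertion the minimum is at most zero.
\end{proof}

The coefficient 3 in \eqref{info_ineq} cannot be lowered. Indeed, if $X = Y$, then every splitting consists of point masses, and equality holds.

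We now pass to matrices. The bound on the type gives a statement which needs only the copositivity of small principal submatrices.

\begin{lemma} \label{lem:local}
Let $k \in \{1,2,4,8,\dots\}$, and let $A$ be a real symmetric $n \times n$ matrix whose principal submatrices of order at most $2k$ are copositive. Then for all $x \in \mathbb R_+^n$
\[ \sum_{i,j} x_ix_je^{-A_{ij}} \leq n^{1/k}\sum_{i,j} x_ix_je^{\kappa A_{ij}}. \]
\end{lemma}

\begin{proof}
The case $x = 0$ is clear. Passing to the support of $x$, we may assume that all $x_i$ are positive. Put $Q = \sum_{i,j} x_ix_je^{-A_{ij}}$ and $P = \sum_{i,j} x_ix_je^{\kappa A_{ij}}$. Let $(X,Y)$ have the law $\pi_{ij} = x_ix_je^{-A_{ij}}/Q$. Since $\pi$ is symmetric, $X$ and $Y$ have the same law $p$. With $\Delta = \sum_i p_i\log(p_i/x_i)$ we have
\begin{equation} \label{gibbs_eq}
I(X;Y) = \sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{p_ip_j} = -\E A_{XY} - \log Q - 2\Delta.
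\end{equation}
Let $(U,V)$ be any pair of random indices whose joint law $q$ has both marginals equal to $p$. Jensen's inequality gives
\begin{equation} \label{gibbs_ineq}
\log P \geq \sum_{q_{ij} > 0} q_{ij}\log\frac{x_ix_je^{\kappa A_{ij}}}{q_{ij}} = \kappa\,\E A_{UV} - I(U;V) - 2\Delta.
\end{equation}

By Lemma \ref{lem:split} there is a splitting of $(X,Y)$ of type $(k,k)$ with excess at most $\frac3k\log n$. The vectors $y^w = \sqrt2\,\alpha^w + \beta^w$ are nonnegative and have at most $2k$ nonzero elements. Therefore
\[ 0 \leq \sum_w \lambda_w (y^w)^TAy^w = 2\,\E A_{XX^\circ} + \E A_{YY^\circ} + 2\sqrt2\,\E A_{XY}. \]
Multiply by $\kappa$ and recall that $2\sqrt2\kappa = 3$. We bound the first two terms by \eqref{gibbs_ineq} and express the third by \eqref{gibbs_eq}. The multiples of $\Delta$ cancel, and we get
\begin{align*}
0 &\leq 3\log P - 3\log Q + 2I(X;X^\circ) + I(Y;Y^\circ) - 3I(X;Y) \\
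&\leq 3\log P - 3\log Q + \frac3k\log n.
\end{align*}
Hence $Q \leq n^{1/k}P$.
\end{proof}

The exponent $1/k$ is close to optimal. For $n \geq 2$ put $a = (\log n)/(2k\kappa)$, and let $A$ have diagonal elements $(2k-1)a$ and off-diagonal elements $-a$. Its principal submatrices of order at most $2k$ are diagonally dominant. For $x_i = 1/n$ we have $P \leq 2e^{-\kappa a}$ and $Q \geq e^a/2$, so that $Q/P \geq \frac14n^{0.97/k}$.

We turn to the necessity of exponential growth, for which we need two standard facts. First, let $\xi_1,\dots,\xi_m$ be independent with mean zero and $|\xi_i| \leq c_i$. Then $|\sum_i\xi_i| > t$ has probability at most $2\exp(-t^2/(2\sum_ic_i^2))$~\cite{Hoeffding}. Second, the unit sphere of $\mathbb R^s$ contains a set $N$ of at most $9^s$ points such that the spectral norm of every symmetric $s \times s$ matrix $B$ is at most $2\max_{u \in N}|u^TBu|$~\cite[Lemmas 5.2 and 5.4]{Vershynin}.

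\begin{lemma} \label{lem:random}
Let $R$ be a random symmetric $n \times n$ matrix with zero diagonal, whose elements above the diagonal are independent, have mean zero and lie in $[-1,1]$. With probability tending to 1 as $n \to \infty$ we have
\[ |x^TRx| \leq 46\sqrt{\log n}\,\|x\|_1\|x\|_2 \qquad \forall\ x \in \mathbb R_+^n. \]
\end{lemma}

\begin{proof}
For a fixed unit vector $u$ we have $u^TRu = \sum_{i<j}2u_iu_jR_{ij}$ and $\sum_{i<j}4u_i^2u_j^2 \leq 2$. Hence $|u^TRu| > 4\sqrt{s\log n}$ has probability at most $2n^{-4s}$. Apply this to the points of $N$ in each of the at most $n^s$ coordinate subspaces of dimension $s$. Outside an event of probability at most $2\sum_{s \geq 1}(9n^{-3})^s$, which tends to zero, every principal submatrix of $R$ of every order $s$ has norm at most $8\sqrt{s\log n}$.

Suppose this holds, and let $x \in \mathbb R_+^n$. After a permutation of the indices we may assume $x_1 \geq \dots \geq x_n$. For $0 \leq j \leq \log_2n$ let $y^j$ agree with $x$ at the indices $2^j \leq i < 2^{j+1}$ and vanish elsewhere. Put $z^j = y^0 + \dots + y^j$ and $z^{-1} = 0$. Then
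\[ x^TRx = \sum_j (z^j + z^{j-1})^TRy^j. \]
The $j$-th term involves fewer than $2^{j+1}$ indices. Further, $\|z^j + z^{j-1}\|_2 \leq 2\|x\|_2$ and $\|y^j\|_2 \leq 2^{j/2}x_{2^j}$. It follows that
\[ |x^TRx| \leq 16\sqrt2\sqrt{\log n}\,\|x\|_2\sum_j 2^jx_{2^j}. \]
By monotonicity the last sum is at most $2\|x\|_1$, and $32\sqrt2 < 46$.
\end{proof}

\begin{lemma} \label{lem:growth}
Let $f$ be a nontrivial preserver. Then there exists $\tau > 0$ such that $f(d) \geq e^{\tau d}$ for all sufficiently large $d$.
\end{lemma}

\begin{proof}
Matrices of order one show that $f \geq 0$ on $[0,\infty)$. Put $c = \inf_{b > 0}f(b)/b \geq 0$. Then $f(b) \geq cb$ for all $b \geq 0$. As $f$ is nontrivial, there is $a > 0$ with $f(-a) < -ca$. By the definition of $c$ there is then $b > 0$ with $bf(-a) + af(b) < 0$. Choose $p \in (0,1)$ slightly smaller than $b/(a+b)$, so that
\[ \mu = -pa + (1-p)b > 0, \qquad \eta = -pf(-a) - (1-p)f(b) > 0. \]

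Put $\sigma = \mu/(46(a+b))^2$. For $d \geq 2\mu$ let $n = \lfloor e^{\sigma d}\rfloor$. Consider the random symmetric $n \times n$ matrix $A$ with all diagonal elements equal to $d$, whose elements above the diagonal are independent and equal $-a$ with probability $p$ and $b$ otherwise. Put $R_{ij} = (A_{ij} - \mu)/(a+b)$ for $i \neq j$ and $R_{ii} = 0$. By Lemma \ref{lem:random}, with probability tending to 1 as $d \to \infty$, all $x \in \mathbb R_+^n$ satisfy
\[ x^TAx \geq \mu\|x\|_1^2 + (d-\mu)\|x\|_2^2 - 46(a+b)\sqrt{\log n}\,\|x\|_1\|x\|_2. \]
The right-hand side is nonnegative, because $(46(a+b))^2\log n \leq \mu d \leq 4\mu(d-\mu)$. By the law of large numbers, the average of the off-diagonal elements of $f[A]$ is at most $-\eta/2$, also with probability tending to 1.

For every large $d$ we can therefore choose a copositive $A$ with the latter property. The sum of all elements of the copositive matrix $f[A]$ is nonnegative, which gives $f(d) \geq (n-1)\eta/2$. The claim follows with $\tau = \sigma/2$.
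\end{proof}

We can now state the main results.

\begin{theorem} \label{th:exp}
For every $t > 0$ the function
\[ h_t(a) = e^{\kappa ta} - e^{-ta} \]
is a nontrivial preserver. In particular, \eqref{main_ineq} holds for all $n$, all $A \in {\cal C}^n$ and all $x \in \mathbb R_+^n$. This is false if $\kappa$ is replaced by a number $\kappa' \in (0,1)$.
\end{theorem}

\begin{proof}
Let $A \in {\cal C}^n$. Lemma \ref{lem:local} applies to $tA$ for every power of two $k$. Letting $k \to \infty$ we obtain $h_t[A] \in {\cal C}^n$. Since $h_t(-a)/a \to -\infty$ as $a \to +\infty$, the preserver $h_t$ is nontrivial.

For $A = (1,-1)^T(1,-1)$ and $x = (1,1)^T$, inequality \eqref{main_ineq} with the constant $\kappa'$ reads $\cosh 1 \leq \cosh\kappa'$. This fails for $\kappa' \in (0,1)$.
\end{proof}

\begin{theorem} \label{th:threshold}
For a function $g: (0,\infty) \to (0,\infty)$ the following conditions are equivalent:
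\begin{itemize}
\item[(i)] Some nontrivial preserver $f$ satisfies $f(a) \leq g(a)$ for all sufficiently large $a$.
\item[(ii)] $\liminf_{a \to +\infty}\, a^{-1}\log g(a) > 0$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:growth} shows that (i) implies (ii). If (ii) holds, then $g(a) \geq e^{\kappa ta} \geq h_t(a)$ for some $t > 0$ and all large $a$, and (i) follows from Theorem \ref{th:exp}.
\end{proof}

\begin{corollary} \label{cor:subexp}
Suppose that $f: \mathbb R \to \mathbb R$ satisfies $f(a) \leq e^{o(a)}$ as $a \to +\infty$, as every polynomial does. Then $f$ is a preserver if and only if $f(a) \geq ca$ for some $c \geq 0$ and all $a \in \mathbb R$. If $f$ is also odd, then it is a preserver if and only if $f(a) = ca$ with $c \geq 0$.
\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{th:threshold}. For odd $f$ the inequalities $f(a) \geq ca$ and $f(-a) \geq -ca$ force equality.
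\end{proof}

These results have a probabilistic reading. Let $\xi = A_{UV}$, where $A$ is copositive and $U,V$ are independent random indices with the same law. Copositivity says that $\E\xi \geq 0$. By Theorem \ref{th:exp} we even have $\E e^{-t\xi} \leq \E e^{\kappa t\xi}$ for all $t > 0$, so every Chernoff bound for the upper tail of $\kappa\xi$ is also valid for the upper tail of $-\xi$. Moments do not behave in this way. By Corollary \ref{cor:subexp}, for $1 < r < \infty$ there is no constant $C$ such that $\E\max(-\xi,0)^r \leq C\,\E\max(\xi,0)^r$ for all such $\xi$.

If the growth at $+\infty$ is unrestricted, then a preserver may decrease arbitrarily fast at $-\infty$.

\begin{theorem} \label{th:extension}
For a function $g: (-\infty,0) \to \mathbb R$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $g$ is the restriction of a preserver.
\item[(ii)] For every $r > 0$ there exists $C_r \geq 0$ such that $g(-a) \geq -C_ra$ for all $a \in (0,r]$.
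\end{itemize}
\end{theorem}

\begin{proof}
Let $f$ be a preserver which extends $g$, and let $0 < a \leq r$. Put $m = \lfloor r/a\rfloor \geq r/(2a)$. The matrix of order $m+1$ with diagonal elements $r$ and off-diagonal elements $-a$ is diagonally dominant, and hence copositive. Therefore $f(r) + mg(-a) \geq 0$. Since $f(r) \geq 0$, condition (ii) holds with $C_r = 2f(r)/r$.

Assume (ii). For each integer $m \geq 1$ choose $t_m \geq 1$ with $e^{t_m} - 1 \geq (m+2)C_{m+2}$, and put
\[ F = C_2h_1 + \sum_{m \geq 1}e^{-mt_m}h_{t_m}. \]
For $m \geq \kappa|a|$ the $m$-th term of the series is at most $e^{\kappa|a| - m}$ in absolute value at the point $a$. Hence the series converges everywhere, and $F$ is a preserver by Theorem \ref{th:exp}.

For $a > 0$ we have $h_t(-a) \leq 1 - e^{ta} < 0$, so $F(-a)$ is bounded from above by each of its terms. If $a \leq 2$, then $F(-a) \leq -C_2a \leq g(-a)$. If $m+1 \leq a \leq m+2$ with $m \geq 1$, then
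\[ F(-a) \leq e^{-mt_m}\bigl(1 - e^{(m+1)t_m}\bigr) \leq 1 - e^{t_m} \leq -(m+2)C_{m+2} \leq g(-a). \]
The function which equals $g$ on $(-\infty,0)$ and $F$ on $[0,\infty)$ thus lies above $F$ and is a preserver.
\end{proof}

We have not been able to decide whether \eqref{main_ineq} holds with the constant 1, that is, whether $\sinh$ is a preserver. The matrix $\sinh[A]$ is copositive if $A$ is the sum of a positive semidefinite and a nonnegative matrix, by the Schur product theorem and the monotonicity of $\sinh$. This covers all copositive matrices of order at most four~\cite{Diananda}. As noted in the introduction, it is also copositive for the extremal matrices with minimal zero supports of cardinality two. A proof of the general case would follow from the argument of Lemma \ref{lem:local}, with $y^w = \alpha^w + \beta^w$, if every pair $(X,Y)$ had a splitting with $I(X;X^\circ) + I(Y;Y^\circ) \leq 2I(X;Y)$.

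\begin{thebibliography}{99}

\bibitem{BV}
J.~Baek and L.~F. Vargas.
Sum-of-squares certificates for copositive matrices via recursive identities: the de Klerk--Pasechnik conjecture and Hoffman--Pereira matrices.
arXiv:2609.01010, 2026.

\bibitem{BGKP}
A.~Belton, D.~Guillot, A.~Khare, and M.~Putinar.
A panorama of positivity.
arXiv:1812.05482, 2018.

\bibitem{CY}
P.~N. Choudhury and S.~Yadav.
Linear preserver problems in matrix positivity theory.
arXiv:2602.21030, 2026.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas.
{\em Elements of Information Theory}.
Wiley, second edition, 2006.

\bibitem{Diananda}
P.~H. Diananda.
On non-negative forms in real variables some or all of which are non-negative.
{\em Proc. Cambridge Philos. Soc.}, 58:17--25, 1962.

\bibitem{Duer}
M.~D\"ur.
Copositive programming -- a survey.
In {\em Recent Advances in Optimization and its Applications in Engineering}, pages 3--20. Springer, 2010.

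\bibitem{Erdos}
P.~Erd\H{o}s.
Some remarks on the theory of graphs.
{\em Bull. Amer. Math. Soc.}, 53:292--294, 1947.

\bibitem{FS}
J.~Fox and B.~Sudakov.
Dependent random choice.
{\em Random Structures Algorithms}, 38:68--99, 2011.

\bibitem{FJZ}
S.~Furtado, C.~R. Johnson, and Y.~Zhang.
Linear preservers of copositive matrices.
{\em Linear Multilinear Algebra}, doi:10.1080/03081087.2019.1692775, 2019.

\bibitem{Hildebrand12}
R.~Hildebrand.
The extreme rays of the $5 \times 5$ copositive cone.
{\em Linear Algebra Appl.}, 437:1538--1547, 2012.

\bibitem{Hildebrand17}
R.~Hildebrand.
Extremal copositive matrices with minimal zero supports of cardinality two.
arXiv:1707.08862, 2017.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{HP}
A.~J. Hoffman and F.~Pereira.
On copositive matrices with $-1,0,1$ entries.
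{\em J. Combin. Theory Ser. A}, 14:302--309, 1973.

\bibitem{MK}
K.~G. Murty and S.~N. Kabadi.
Some NP-complete problems in quadratic and nonlinear programming.
{\em Math. Program.}, 39:117--129, 1987.

\bibitem{Rudin}
W.~Rudin.
Positive definite sequences and absolutely monotonic functions.
{\em Duke Math. J.}, 26:617--622, 1959.

\bibitem{Schoenberg}
I.~J. Schoenberg.
Positive definite functions on spheres.
{\em Duke Math. J.}, 9:96--108, 1942.

\bibitem{Shitov}
Y.~Shitov.
Linear mappings preserving the copositive cone.
arXiv:1911.10553, 2019.

\bibitem{Szegedy}
B.~Szegedy.
An information theoretic approach to Sidorenko's conjecture.
arXiv:1406.6738, 2014.

\bibitem{Vershynin}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
arXiv:1011.3027, 2010.

\bibitem{Wyner}
A.~D. Wyner.
The common information of two dependent random variables.
{\em IEEE Trans. Inform. Theory}, 21:163--179, 1975.

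\bibitem{ZY}
Z.~Zhang and R.~W. Yeung.
On characterization of entropy function via information inequalities.
{\em IEEE Trans. Inform. Theory}, 44:1440--1452, 1998.

\end{thebibliography}

\end{document}
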